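# The stationarity group of optimal transport kernels on multidimensional distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process indexed by distributions on $\mathbb R^p$ can be built by applying a radial kernel to the optimal transport maps from a reference distribution. We determine all the transformations of the inputs under which such a process is stationary, for every $p\ge2$ and every absolutely continuous reference with convex support. Each of them moves the mean rigidly and applies a symmetry of the reference to the centred distribution. More generally, two references give locally isometric embeddings only if they are similar, and every such isometry preserves the Wasserstein distance. The main step is to prove that every additive homeomorphism between the underlying cones of convex functions is a projective change of variables. This also explains why the exotic isometries of the Wasserstein space of the line have no multidimensional counterpart.

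## 1. Introduction

Gaussian process models usually come with an invariance assumption, such as stationarity or isotropy. It states which configurations of inputs the model regards as equivalent. For a strictly decreasing radial kernel on a Euclidean space, the transformations that preserve the law of the process are the rigid motions.

Bachoc et al. (2020) constructed radial kernels whose inputs are distributions on $\mathbb R^p$. They fix a reference distribution $\rho$, represent each input by its optimal transport map from $\rho$, and use the distance $d_\rho$ between these maps in $L^2(\rho)$. This representation is also known as linear optimal transport (Wang et al., 2013). Under the name of stationarity, they show that for Gaussian inputs the kernel is unchanged when the inputs and the reference are rotated together. We ask for the complete list of invariances. Which relabellings of the distributions preserve the kernel? Can a relabelling turn the model with one reference into the model with another?

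For $p=1$ the answer is unexpected. There $d_\rho$ is the Wasserstein distance $W_2$, and Kloeckner (2010) found a flow of isometries that changes the shape of distributions. He also classified the isometries of $W_2$ for $p\ge2$, and Gehér et al. (2022) treated Hilbert base spaces. These results do not apply to $d_\rho$ when $p\geq 2$. The distance $d_\rho$ is flat and can be of order $W_2^{1/3}$ (OpenAI, 2026). The invariances that we know from the literature on these embeddings are sufficient conditions, involving translations, dilations and rotations. See Moosmüller and Cloninger (2023), and Bachoc et al. (2023) for entropic transport.

We give the classification for $p\ge2$ and all absolutely continuous references with convex support. The transformation need only be defined on an open set of distributions, and it is not assumed to come from a map of $\mathbb R^p$.

The problem reduces to describing the linear isomorphisms between cones of convex functions taken modulo affine functions. We prove that they are projective. Projective maps also describe the isomorphisms for the pointwise order of convex functions (Artstein-Avidan et al., 2012), but that order does not survive the quotient by affine functions. Extreme rays are of little help, because they are dense when $p\ge2$ (Johansen, 1974; Bronshtein, 1978). We work instead with nonnegative functionals on the cone, represented by matrix-valued measures as in Lions (1998). The key observation is that localizing such a measure preserves continuity on the cone. This yields a map between the supports of the references, in the manner of Banach–Stone theorems for separating maps.

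Section 2 recalls the construction. Section 3 states the two classification theorems, and Section 4 applies them to Gaussian processes. Section 5 concludes. The longer proofs are in the appendix.

## 2. Kernels on distributions and cones of convex functions

### 2.1. Background

Let $\mathcal W_2(\mathbb R^p)$ be the set of distributions with a finite second moment. We call $\rho\in\mathcal W_2(\mathbb R^p)$ *admissible* if it is absolutely continuous and has convex support. Nondegenerate Gaussian distributions and uniform distributions on convex bodies are examples. We require no regularity of the density.

By Brenier (1991), each $\mu\in\mathcal W_2(\mathbb R^p)$ is the image of $\rho$ under a $\rho$-a.e. unique gradient of a convex function, denoted by $T^\rho_\mu$. Set
$$d_\rho(\mu,\nu)=\|T^\rho_\mu-T^\rho_\nu\|_{L^2(\rho)},\qquad K_{F,\rho}(\mu,\nu)=F(d_\rho(\mu,\nu)).$$
Here $F(t)=\int e^{-ut^2}\pi(du)$ for a finite measure $\pi$ on $[0,\infty)$ that is not concentrated at zero. These are the kernels of Bachoc et al. (2020). Note that $F$ is strictly decreasing. Since $W_2\le d_\rho$, open Wasserstein balls are open for $d_\rho$.

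Let $m_\mu$ be the mean of $\mu$. For an isometry $g$ of $\mathbb R^p$ and an orthogonal matrix $O$, let $\Phi_{g,O}(\mu)$ be the image of $\mu$ under
$$x\mapsto g(m_\mu)+O(x-m_\mu).$$
We recall the following result for comparison.

**Theorem 1** (Kloeckner, 2010). *For $p\ge2$, the bijective isometries of $(\mathcal W_2(\mathbb R^p),W_2)$ are the maps $\Phi_{g,O}$.*

### 2.2. The cone associated with a reference

Throughout, $\rho$ and $\sigma$ are admissible, and $D$ and $D'$ are the interiors of their supports. Let $\mathcal C_\rho$ be the cone of convex functions $\psi:D\to\mathbb R$ with $\nabla\psi\in L^2(\rho)$, modulo affine functions. We equip it with the distance given by the norm
$$\|f\|_\rho^2=\int|\nabla f|^2d\rho-\Big|\int\nabla f\,d\rho\Big|^2 .$$
Separating a map into its mean and its centred part gives the orthogonal decomposition
$$\mathcal M_\rho:=\{T^\rho_\mu:\mu\in\mathcal W_2(\mathbb R^p)\}=\mathbb R^p\oplus\mathcal C_\rho. \tag{2.1}$$

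## 3. Transformations of the embedded space

### 3.1. Characterization of the isometries

**Theorem 2.** *Let $p\ge2$. Let $\mathcal O,\mathcal O'\subset\mathcal W_2(\mathbb R^p)$ be nonempty sets, open for $d_\rho$ and $d_\sigma$ respectively. For a bijection $\Phi:\mathcal O\to\mathcal O'$, the following are equivalent.*

1. *$d_\sigma(\Phi(\mu),\Phi(\nu))=d_\rho(\mu,\nu)$ for all $\mu,\nu\in\mathcal O$.*
2. *$\Phi$ is the restriction of some $\Phi_{g,O}$, and $\sigma$ is the image of $\rho$ under $x\mapsto cOx+x_0$ for some $c>0$ and $x_0\in\mathbb R^p$.*

Thus any ball of the embedded space, seen as an abstract metric space, determines the reference up to similarity. It also determines the Wasserstein distances between its points.

### 3.2. Characterization of the isomorphisms of the cone

A projective map is a map of the form
$$P(y)=\frac{My+z}{\lambda(y)},\qquad \lambda(y)=\langle b,y\rangle+b_0,\qquad \det\begin{pmatrix}M&z\\ b^\top&b_0\end{pmatrix}\ne0. \tag{3.1}$$
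Where $\lambda>0$, the operation $\psi\mapsto\lambda\cdot(\psi\circ P)$ preserves convexity. It also permutes the affine functions. Theorem 2 rests on the following converse, in which no preservation of distances is assumed.

**Theorem 3.** *Let $p\ge2$, and let $U:\mathcal C_\rho\to\mathcal C_\sigma$ be an additive homeomorphism. There is a projective bijection $P:D'\to D$ as in (3.1), with $\lambda>0$ on $D'$, such that*
$$U\psi=\lambda\cdot(\psi\circ P)\qquad\text{for all }\psi\in\mathcal C_\rho. \tag{3.2}$$

**Remark 1.** Non-affine maps do occur. Suppose that both references are uniform on convex bodies, that $P(D')=D$, and that $\lambda>0$ on $\overline{D'}$. The Poincaré inequality then shows that (3.2) is bi-Lipschitz. So all convex quadrilaterals give isomorphic cones, while the square and the disc do not.

**Remark 2.** Take $p=1$, the uniform reference on $(0,1)$, $\lambda(y)=e^ty+e^{-t}(1-y)$ and $P(y)=e^ty/\lambda(y)$. Then
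$$\big((\lambda\cdot\psi\circ P)'\big)^2=(\psi'\circ P)^2P'+\big(b\lambda\cdot\psi^2\circ P\big)'.$$
Normalizing $\psi(0)=\psi(1)=0$ and integrating, we see that (3.2) is an isometry. This is Kloeckner's exotic flow. In general, an isometry requires $P$ to be conformal. That condition is empty for $p=1$, and it forces $P$ to be a similarity for $p\ge2$.

## 4. Consequences for Gaussian processes on distributions

In this section $p\ge2$.

### 4.1. General stationarity and identifiability properties

Let $S_\rho$ be the group of orthogonal matrices that preserve the centred version of $\rho$.

**Corollary 1.** *Let $Y$ be a centred Gaussian process with covariance $K_{F,\rho}$. A bijection $\Phi$ of $\mathcal W_2(\mathbb R^p)$ satisfies $Y\circ\Phi\overset{d}{=}Y$ if and only if $\Phi=\Phi_{g,O}$ with $O\in S_\rho$. The stationarity group is therefore $\operatorname{Isom}(\mathbb R^p)\times S_\rho$. It equals the Wasserstein isometry group exactly when $\rho$ is spherically symmetric about its mean.*

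*Proof.* Since $F$ is injective, equality in law means that $\Phi$ preserves $d_\rho$. Apply Theorem 2 with $\sigma=\rho$. Comparing variances gives $c=1$. ∎

**Corollary 2.** *There is a bijection $\Phi$ of $\mathcal W_2(\mathbb R^p)$ with $K_{F_2,\sigma}(\Phi(\mu),\Phi(\nu))=K_{F_1,\rho}(\mu,\nu)$ for all $\mu,\nu$ if and only if $\sigma$ is the image of $\rho$ under a similarity and $F_1=F_2(c\,\cdot)$ for some $c>0$.*

*Proof.* Given $\Phi$, we have $d_\sigma(\Phi(\mu),\Phi(\nu))=\omega(d_\rho(\mu,\nu))$ for an increasing bijection $\omega$ of $[0,\infty)$. The triangle inequality for the images of three aligned Dirac masses shows that $\omega$ is subadditive. The same holds for $\omega^{-1}$, so $\omega(t)=ct$. Compose $\Phi$ with the dilation of ratio $1/c$ and apply Theorem 2. The converse also follows from Theorem 2, after a dilation. ∎

Both corollaries remain true if the inputs are restricted to absolutely continuous distributions. Indeed, these are dense, as one sees by considering $T^\rho_\mu+\varepsilon\,\mathrm{id}$, and $\mathcal M_\rho$ is complete by Lemma 1 below.

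### 4.2. Gaussian and uniform references

For $\rho=\mathcal N(0,S)$, the group $S_\rho$ consists of the orthogonal matrices that commute with $S$. It has only $2^p$ elements when the eigenvalues of $S$ are distinct. The rotation invariance in Bachoc et al. (2020) therefore depends on rotating the barycenter as well. Two Gaussian references, such as an empirical and a population barycenter, give isometric spaces exactly when their covariance spectra are proportional. For the uniform reference on $[0,1]^2$, the group $S_\rho$ is the dihedral group of order eight.

## 5. Conclusion and Future Directions

For $p\geq2$, the kernels $K_{F,\rho}$ have only the invariances that come from the mean and from the symmetries of the reference. Two cases are not settled here. The first is that of references with non-convex support, which can arise as barycenters. Our proof uses convexity to restrict potentials to segments. The second is that of transformations defined only on the distributions carried by a fixed compact set, since these do not form an open set.

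## References

- Artstein-Avidan, S., Florentin, D. and Milman, V. (2012). Order isomorphisms on convex functions in windows. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2050.
- Bachoc, F., Béthune, L., González-Sanz, A. and Loubes, J.-M. (2023). Gaussian processes on distributions based on regularized optimal transport. *AISTATS*. arXiv:2210.06574.
- Bachoc, F., Suvorikova, A., Ginsbourger, D., Loubes, J.-M. and Spokoiny, V. (2020). Gaussian processes with multidimensional distribution inputs via optimal transport and Hilbertian embedding. *Electron. J. Stat.* 14. arXiv:1805.00753.
- Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44.
- Bronshtein, E. M. (1978). Extremal convex functions. *Siberian Math. J.* 19.
- Gehér, G. P., Titkos, T. and Virosztek, D. (2022). The isometry group of Wasserstein spaces: the Hilbertian case. *J. Lond. Math. Soc.* 106. arXiv:2102.02037.
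- Johansen, S. (1974). The extremal convex functions. *Math. Scand.* 34.
- Kloeckner, B. (2010). A geometric study of Wasserstein spaces: Euclidean spaces. *Ann. Sc. Norm. Super. Pisa* 9. arXiv:0804.3505.
- Lions, P.-L. (1998). Identification du cône dual des fonctions convexes et applications. *C. R. Acad. Sci. Paris* 326.
- Moosmüller, C. and Cloninger, A. (2023). Linear optimal transport embedding: provable Wasserstein classification for certain rigid transformations and perturbations. *Inf. Inference* 12. arXiv:2008.09165.
- OpenAI (2026). Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math.
- Shiffman, B. (1995). Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball. *Enseign. Math.* 41.
- Wang, W., Slepčev, D., Basu, S., Ozolek, J. A. and Rohde, G. K. (2013). A linear optimal transportation framework for quantifying and visualizing variations in sets of images. *Int. J. Comput. Vis.* 101.

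## Appendix A. Proofs

We identify elements of $E=\mathcal C_\rho-\mathcal C_\rho$ with their representatives. Let $q(x)=|x|^2/2$, and let $X$ be the space of smooth functions on $D$ with bounded Hessian. Adding a multiple of $q$ shows that $X\subset E$.

For a compact convex set $K\subset D$, let $\mathcal F(K)$ be the set of $\psi\in\mathcal C_\rho$ that are affine on $K$. A *polyhedral* function is a maximum of finitely many affine functions.

**Lemma 1.**

*(a) Let $B\subset D$ be open and convex, let $\psi_n$ be convex on $B$, and suppose that $\nabla\psi_n\to T$ in $L^2(\rho|_B)$. Then $T=\nabla\psi$ for a convex $\psi$ on $B$, unique up to a constant. After adding constants, $\psi_n\to\psi$ locally uniformly.*

*(b) The polyhedral functions are dense in $\mathcal C_\rho$, and so is $X\cap\mathcal C_\rho$.*

*(c) If $f\in E$ vanishes near a compact convex set $K\subset D$, then $f\in\mathcal F(K)-\mathcal F(K)$.*

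*(d) Let $x_0,\dots,x_n\in D$ be distinct. For all small enough closed balls $B_j$ centred at $x_j$,*
$$\mathcal C_\rho\subset\mathcal F(B_0)-\mathcal F(B_0)+\bigcap_{j\ge1}\mathcal F(B_j).$$

*Proof.* (a) Along a subsequence, the gradients converge $\rho$-a.e., hence on a dense set. Monotonicity gives $\langle\nabla\psi_n(x),z-x\rangle\le\langle\nabla\psi_n(z),z-x\rangle$. Let $z$ range over the vertices of a simplex around $x$, chosen in this dense set. This bounds the gradients locally uniformly, and the Arzelà–Ascoli theorem gives a limit $\psi$ with $\nabla\psi=T$ $\rho$-a.e.

Two convex functions whose gradients agree on a dense set have the same gradient wherever both are differentiable. This proves uniqueness, and hence convergence of the whole sequence.

(b) The Lipschitz convex function $\inf_{z\in D}\{\psi(z)+k|\cdot-z|\}$ has gradient $\nabla\psi$ where $|\nabla\psi|\le k$, and a gradient of norm at most $k$ elsewhere. So it tends to $\psi$ in $\mathcal C_\rho$. A Lipschitz convex function is approximated by maxima of tangent functions, and also by its Gaussian convolutions. In both cases the gradients converge boundedly almost everywhere.

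(c) Write $f=\psi_1-\psi_2$ and $\delta=\operatorname{dist}(\cdot,K)$. Choose $r>0$ such that $\{\delta\le2r\}\subset D$ and $f=0$ on this set. Put $\gamma_i=(\psi_i+N(\delta-r))_+$. For large $N$, the expression in parentheses is negative on $K$. It is positive on $\{\delta\ge2r\}$, because $\psi_i$ has an affine minorant. Hence $\gamma_i\in\mathcal F(K)$ and $\gamma_1-\gamma_2=f$.

(d) Let $a_j$ be the tangent function of $q$ at $x_j$. Take $B_j$ so small that $a_j>a_i$ on $B_j$ for all $i\ne j$. Given $\psi$, for large $N$ the function $\max(\psi+Na_0,Na_1,\dots,Na_n)$ is affine on each $B_j$ with $j\ge1$, and equals $\psi+Na_0$ near $B_0$. Now apply (c). ∎

### Proof of Theorem 3

A *form* on $\mathcal C_\rho$ is a continuous additive map $\ell:\mathcal C_\rho\to[0,\infty)$. Forms extend linearly to $E$, and so does $U$. We do not assume that these extensions are continuous.

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices. A functional on $\mathbb S$-valued functions is *positive* if it is nonnegative on functions with positive semidefinite values.

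**Lemma 2** (Localization). *Let $\ell$ be a form. Let $\Lambda$ be a positive linear functional on $C_b(D;\mathbb S)$ such that $\Lambda(\nabla^2f)=\ell(f)$ for $f\in X$. Let $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$. Then $\psi\mapsto\Lambda(\chi\nabla^2\psi)$ extends from $X\cap\mathcal C_\rho$ to a form $\ell_\chi\le\ell$. Moreover, $\ell_\chi(g)=0$ whenever $g\in E$ vanishes near $\operatorname{supp}\chi$.*

*Proof.* By the Riesz representation theorem, $\Lambda(H)=\int\operatorname{tr}(AH)\,d\alpha$ for compactly supported $H$. Here $\alpha$ is a finite measure on $D$, and $A(x)\geq0$ has trace one. By monotone convergence, $\int\operatorname{tr}(AH)\,d\alpha\le\Lambda(H)$ for every bounded continuous $H\ge0$.

We first show that, for each $\psi\in\mathcal C_\rho$,
$$A(x)\,\partial\psi(x)\text{ is a single point for }\alpha\text{-a.e. }x. \tag{A.1}$$
The statement is local, so we may assume that $\psi$ is convex and Lipschitz on $\mathbb R^p$. Let $\phi$ be the standard Gaussian density, and set $\psi_\varepsilon(x)=\int\psi(x+\varepsilon z)\phi(z)dz$. Then
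$$\int\operatorname{tr}(A\nabla^2\psi_\varepsilon)\,d\alpha\le\ell(\psi_\varepsilon)\longrightarrow\ell(\psi).$$
Let $h_x$ be the support function of $\partial\psi(x)$. By dominated convergence,
$$\varepsilon\nabla^2\psi_\varepsilon(x)=\int\frac{\psi(x+\varepsilon z)-\psi(x)}{\varepsilon}\,\nabla^2\phi(z)\,dz\longrightarrow\int\phi\;d(\nabla^2h_x).$$
By Fatou's lemma, the product of this limit with $A(x)$ has trace zero for $\alpha$-a.e. $x$. At such a point, $\partial_v^2h_x=0$ for every $v$ in the range of $A(x)$. Thus $h_x(v)+h_x(-v)=0$, which is (A.1).

Now let $\psi_n\in X\cap\mathcal C_\rho$ tend to $\psi\in\mathcal C_\rho$. Choose representatives that converge locally uniformly, with gradients converging in $L^2(\rho)$. The product rule gives
$$\Lambda(\chi\nabla^2\psi_n)=\ell(\chi\psi_n)-2\int\langle\nabla\chi,A\nabla\psi_n\rangle\,d\alpha-\int\psi_n\operatorname{tr}(A\nabla^2\chi)\,d\alpha. \tag{A.2}$$
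The last term converges. The gradients $\nabla\psi_n(x)$ are uniformly bounded on $\operatorname{supp}\chi$ and accumulate only in $\partial\psi(x)$. So the middle term converges by (A.1).

For the first term, choose $\eta\in C_c^\infty(\mathbb R)$ with $\eta(t)=t$ on all the values of $\psi_n$ and $\psi$ on $\operatorname{supp}\chi$. Set
$$\Theta_0(x,t)=C_1\sqrt{1+|x|^2+t^2}+C_2t,\qquad \Theta_1(x,t)=\Theta_0(x,t)+\chi(x)\eta(t).$$
Take $C_1$ large and then $C_2$ large. Both functions are then convex, nondecreasing in $t$, and have bounded continuous gradients. Hence $\Theta_i(\cdot,\psi_n)\to\Theta_i(\cdot,\psi)$ in $\mathcal C_\rho$. Subtracting, we get $\chi\psi\in E$ and $\ell(\chi\psi_n)\to\ell(\chi\psi)$.

Thus (A.2) has a limit that does not depend on the approximating sequence. By Lemma 1(b), this defines a continuous extension $\ell_\chi$. Additivity and the bounds $0\le\ell_\chi\le\ell$ pass to the limit. Finally, the limit of (A.2) depends only on the values of $\psi$ near $\operatorname{supp}\chi$. ∎

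Let $I$ be an open segment with $\bar I\subset D'$. Choose affine coordinates $y=(y_1,y')$ in which $I=(0,1)\times\{0\}$. For $\varphi\in\mathcal C_\sigma$, let $\varphi_I''$ be the second derivative of $\varphi|_I$, which is a finite nonnegative measure. For nonnegative $a\in C_c(0,1)$, Lemma 1(a) shows that $k_a(\varphi)=\int a\,d\varphi_I''$ is a form.

**Lemma 3.** *If $k$ is a form on $\mathcal C_\sigma$ and $k\le k_a$, then $k=k_{\tilde a}$, where $\tilde a(t)=k((y_1-t)_+)$ is continuous and $0\le\tilde a\le a$.*

*Proof.* The bounds are immediate. The function $\tilde a$ is continuous because $t\mapsto(y_1-t)_+$ is continuous in $\mathcal C_\sigma$.

By Lemma 1(c), $k(\varphi)$ depends only on the germ of $\varphi$ along $\bar I$. Every convex germ extends to a Lipschitz convex function. So $k$ is a linear functional on $C^2$ germs, nonnegative on the convex ones.

If $\partial_1^2f>0$ on $\bar I$, then $f+C|y'|^2$ is convex near $\bar I$ for large $C$. Since $k(|y'|^2)=0$, this gives $k(f)\ge0$. Applying this to $\pm f+\varepsilon y_1^2$ shows that $k(f)=0$ whenever $\partial_1^2f=0$ on $\bar I$.

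For smooth convex $\varphi$ and small $\varepsilon>0$, we obtain
$$k(\varphi)=k\Big(\int_{-\varepsilon}^{1+\varepsilon}(y_1-t)_+\,\partial_1^2\varphi(t,0)\,dt\Big)=k_{\tilde a}(\varphi).$$
The last equality holds because the Riemann sums converge in $\mathcal C_\sigma$. We conclude by density. ∎

For $f\in E$, put $r(f)=(Uf)''_I$. For a compact set $K\subset D$, let $Z_I(K)$ be the closure in $I$ of the union of the supports of $r(f)$, over all smooth $f$ supported in $K$.

**Lemma 4** (Separation). *Let $W\subset D$ be an open neighbourhood of $K$. There is a neighbourhood of $Z_I(K)$ in $I$ on which $r(g)=0$ for every $g\in E$ that vanishes on $W$.*

*Proof.* Consider finite sums $H(t,x)=\sum_ja_j(t)\nabla^2f_j(x)$ with $a_j\in C[0,1]$ and $f_j\in X$. Set
$$\Lambda(H)=\sum_j\int a_j\,dr(f_j).$$
If $H\ge0$, then $\sum_ja_j(t)f_j$ is convex for each fixed $t$, so $\sum_ja_j(t)r(f_j)$ is a nonnegative measure. Riemann–Stieltjes sums then give $\Lambda(H)\ge0$. In particular, $\Lambda$ is well defined. Its domain contains the identity matrix $\nabla^2q$, which is an order unit. By the M. Riesz extension theorem, $\Lambda$ extends to a positive functional on $C_b([0,1]\times D;\mathbb S)$.

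Fix $\chi\in C_c^\infty(W)$ with $0\le\chi\le1$ and $\chi=1$ on $K$. For nonnegative $a\in C_c(0,1)$, apply Lemma 2 to the form $k_a\circ U$ and the functional $\Lambda(a\,\cdot)$. This gives a form $\ell_{a,\chi}\le k_a\circ U$. Lemma 3, applied to $\ell_{a,\chi}\circ U^{-1}$, gives $\ell_{a,\chi}=k_{\tilde a}\circ U$.

For each $t$, the map $a\mapsto\tilde a(t)$ is linear, positive and dominated by evaluation at $t$. Therefore $\tilde a=\beta a$ for a function $\beta:(0,1)\to[0,1]$ that does not depend on $a$. This function is continuous because each $\tilde a$ is. Thus
$$\ell_{a,\chi}(f)=\int a\beta\,dr(f)\qquad\text{for all }f\in E.$$

If $f$ is smooth and supported in $K$, the left side equals $\int a\,dr(f)$. Hence $\beta=1$ on $Z_I(K)$. If $g$ vanishes on $W$, then $\ell_{a,\chi}(g)=0$ for all $a$, so $r(g)=0$ on the open set $\{\beta>0\}$. ∎

We now use Lemma 4 to construct a map between the two supports. Say that a compact convex set $K\subset D$ *governs* a convex set $J\subset D'$ if $U\psi$ is affine on $J$ for every $\psi\in\mathcal F(K)$. By Lemma 1(c), $Uf$ is then affine on $J$ for every $f\in E$ that is affine near $K$.

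For $y\in D'$ and $v\ne0$, say that $x\in D$ *controls* $(y,v)$ if every closed ball in $D$ centred at $x$ governs some segment $(y-\delta v,y+\delta v)$. Let $G'$ be the union of the open balls in $D'$ that are governed by some compact convex set.

**Lemma 5.**

*(a) If $K$ governs a segment $(y,y+\delta v)$ with $y\in D'$, then some point of $K$ controls $(y,v)$.*

*(b) If $(y,v)$ is controlled for every $v$ in a basis, then $y\in G'$.*

*(c) For $y\in G'$, each $(y,v)$ is controlled by exactly one point $\tau(y)$, which does not depend on $v$. Every closed ball in $D$ centred at $\tau(y)$ governs a neighbourhood of $y$. The map $\tau:G'\to D$ is continuous.*

*Proof.* Since $U$ is onto, there is no segment on which all the functions $U\psi$ are affine.

(a) Take a short segment $I$ centred at $y$ with direction $v$. Let $K_1\subset D$ be a compact neighbourhood of $K$, and let $\chi$ be smooth, supported in $K_1$ and equal to one near $K$. For $\psi\in X$, the measure $r((1-\chi)\psi)$ vanishes on $(y,y+\delta v)$, while $r(\chi\psi)$ vanishes off $Z_I(K_1)$. By density and the opening observation, $Z_I(K_1)$ contains $I\cap(y,y+\delta v)$. Being closed, it contains $y$.

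If the interiors of finitely many closed balls $B_j\subset D$ cover $K_1$, a partition of unity gives $Z_I(K_1)\subset\bigcup_jZ_I(B_j)$. Shrink $K_1$ to $K$ and let the radii tend to zero. By compactness, there is $x\in K$ with $y\in Z_I(B)$ for every closed ball $B\subset D$ centred at $x$. By Lemma 4, $x$ controls $(y,v)$.

(b) Let $x_i$ control $(y,v_i)$, where $v_1,\dots,v_p$ is a basis, and let $B_i\subset D$ be closed balls centred at $x_i$. Suppose that a convex function $\varphi$ is affine on each segment $(y-\delta v_i,y+\delta v_i)$, and let $a$ be the affine function that agrees with it there. Then $\varphi-a$ is nonpositive on the convex hull of the segments and zero at its interior point $y$. So it vanishes on the hull. Consequently,
$$U\Big(\bigcap_i\mathcal F(B_i)\Big)\text{ consists of functions affine on a fixed neighbourhood of }y. \tag{A.3}$$
The convex hull of the $B_i$ governs this neighbourhood.

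(c) By (a), every $(y,v)$ is controlled. Keep the notation of (b), and suppose that $x_0\notin\{x_1,\dots,x_p\}$ controls some $(y,v)$. By Lemma 1(d) and (A.3), all the $U\psi$ would be affine on a common segment, which is impossible.

So every direction is controlled by one of the $x_i$. A finite union of proper subspaces cannot cover $\mathbb R^p$, so one of these points, say $\tau(y)$, controls a whole basis of directions. Repeating the argument with this basis shows that no other point controls any direction. The second assertion is now (A.3). Continuity follows from it and from (a). ∎

We define $G\subset D$ and $\theta:G\to D'$ in the same way for $U^{-1}$.

**Lemma 6.** *The set $G'$ is dense in $D'$, and $\tau(G')$ is dense in $D$.*

*Proof.* We first prove a claim. Let $f\in C_c^\infty(D)$, let $K\subset D$ be a compact convex neighbourhood of its support, and suppose that the distribution $\partial_v^2Uf$ is nonzero on an open ball $B'\subset D'$. Then there is a ball inside $B'$ all of whose chords parallel to $v$ are governed by $K$.

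Indeed, the lines parallel to $v$ along which $Uf|_{B'}$ is not affine form a nonempty open set. By Lemma 4, each contains a segment of $B'$ governed by $K$. We may take its endpoints in $B'$, with rational coordinates along $v$. For fixed rational coordinates, being governed is a closed condition among the lines for which the closed segment lies in $B'$. Baire's theorem proves the claim.

Now fix an open ball $B'\subset D'$. Apply the claim to $U^{-1}$ and to a nonzero function in $C_c^\infty(B')$. We obtain a segment $J\subset D$ such that any $f\in E$ for which $Uf$ is affine on $B'$ is itself affine on $J$. Hence
$$\text{for some }f\in C_c^\infty(D),\text{ the function }Uf\text{ is not affine on }B'. \tag{A.4}$$

Take finitely many vectors $v$ such that the matrices $vv^\top$ span $\mathbb S$. By the claim, we can shrink $B'$ finitely many times so that each $v$ has one of two types.

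- Type 0: $\partial_v^2Uf=0$ on $B'$ for all $f\in C_c^\infty(D)$.
- Type 1: $\partial_v^2U\psi=0$ on $B'$ for all $\psi\in\mathcal F(K_v)$, for some compact convex $K_v\subset D$.

By (A.4), applied to the smaller ball, some $w$ has type 1. Suppose that some $v$ has type 0. Take $\chi\in C_c^\infty(D)$ equal to one near $K_w$, and write $\psi=\chi\psi+(1-\chi)\psi$. This gives $\partial_v^2\partial_w^2U\psi=0$ on $B'$ for $\psi\in X$, and hence for all $\psi\in\mathcal C_\rho$. But $U\psi$ can equal $e^{\langle\xi,\cdot\rangle}$ on $B'$ for any $\xi$, a contradiction.

So all the vectors have type 1, and the convex hull of the $K_v$ governs $B'$. This proves that $G'$ is dense.

Finally, let $K\subset D$ be a closed ball. Apply the claim to a nonzero smooth $f$ supported in its interior. The resulting ball contains a point $y\in G'$, and $\tau(y)\in K$ by Lemma 5(a). ∎

By Lemma 6 and its analogue for $U^{-1}$, the open sets $G_0'=\tau^{-1}(G)$ and $G_0=\theta^{-1}(G')$ are nonempty. For $y\in G_0'$, Lemma 5(c) shows that every $\varphi\in\mathcal C_\sigma$ that is affine near $\theta(\tau(y))$ is affine near $y$. Hence $\theta(\tau(y))=y$. By symmetry, $\tau:G_0'\to G_0$ is a homeomorphism with inverse $\theta$. For $x\in G_0$ and $f\in E$, we also have
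$$f\text{ is affine near }x\iff Uf\text{ is affine near }\theta(x). \tag{A.5}$$

**Lemma 7.** *Each point of $G_0'$ has a neighbourhood on which $\tau$ is a projective map $P$, with $\lambda>0$, and on which $U\psi-\lambda\cdot(\psi\circ P)$ is affine for every $\psi\in\mathcal C_\rho$.*

*Proof.* Let $B\subset G_0$ be an open ball, and put $B^*=\theta(B)$. Let $s$ be an affine function whose zero set is a hyperplane $H$ that meets $B$.

By (A.5), $U(s_+)$ coincides with affine functions $a_1$ and $a_2$ on the two connected sets $\theta(B\cap\{\pm s>0\})$. Their union is dense in $B^*$, so convexity gives $U(s_+)=\max(a_1,a_2)$ on $B^*$. Using (A.5) again, we get $a_1\ne a_2$ and
$$\theta(H\cap B)=\{a_1=a_2\}\cap B^*.$$
A line is an intersection of hyperplanes. The image of a chord of $B$ is therefore the intersection of $B^*$ with an affine subspace. It is homeomorphic to an interval, so it is a segment.

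We now use the local fundamental theorem of projective geometry: for $p\ge2$, a continuous injective map from an open ball of $\mathbb R^p$ to $\mathbb R^p$ that sends chords into lines is projective (Shiffman, 1995). Thus $\tau=P$ on $B^*$, and we choose the sign in (3.1) so that $\lambda>0$ there.

Define $Vf$ on $B$, modulo affine functions, by $Uf=\lambda\cdot(Vf\circ P)$. By (A.5), $Vf$ is affine near every point of $B$ near which $f$ is affine. By the above, $V(s_+)=\kappa(H)s_+$ for some $\kappa(H)>0$.

Let $H_1=\{s_1=0\}$ and $H_2=\{s_2=0\}$ be distinct hyperplanes that meet in $B$, and put $H_3=\{s_1=s_2\}$. The function $V\max(0,s_1,s_2)$ is affine on each of three sectors. By locality, the differences of its affine pieces across the three walls are $\kappa(H_1)s_1$, $\kappa(H_2)s_2$ and $\kappa(H_3)(s_1-s_2)$. Hence
$$\kappa(H_1)s_1-\kappa(H_2)s_2=\kappa(H_3)(s_1-s_2),$$
and $\kappa(H_1)=\kappa(H_2)$. Any two hyperplanes that meet $B$ are both met in $B$ by a third, so $\kappa$ is constant. We rescale the matrix in (3.1) so that $\kappa=1$.

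Let $\psi$ be polyhedral. Off finitely many affine subspaces of codimension two, it is locally of the form $s_+$ plus an affine function. So $V\psi-\psi$ is locally affine on a connected dense open subset of $B$, and is therefore affine on $B$. Lemma 1(a) and (b) extend this to every $\psi\in\mathcal C_\rho$. ∎

*End of the proof of Theorem 3.* Fix one pair $(P,\lambda)$ given by Lemma 7. Let $Q$ be the set of points of $D'$ with a neighbourhood on which $\lambda>0$, $P$ takes values in $D$, and (3.2) holds modulo affine functions for all $\psi$. It is open and nonempty, and $\tau=P$ on it.

Suppose that $Q\ne D'$. Then there is an open ball $B'\subset Q$, with closure in $D'$, that has a boundary point $y\notin Q$.

We first show that $\lambda(y)>0$ and $P(y)\in D$. Put
$$\hat P(u)=(Mu+z,\lambda(u)),\qquad \hat D=\{(tx,t):x\in D,\ t>0\}.$$
If the assertion fails, then $\hat P(y)$ lies on the boundary of the open convex cone $\hat D$. Choose a linear functional $s$ on $\mathbb R^{p+1}$ that is negative on $\hat D$ and zero at $\hat P(y)$. By the invertibility in (3.1), there is also a linear functional $e$ with $e\circ\hat P=1$. Set
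$$\psi_\varepsilon(x)=\big(s(x,1)+\varepsilon e(x,1)\big)_+ .$$
As $\varepsilon\downarrow0$, the gradients of these functions are bounded and tend to zero pointwise on $D$. Thus $\psi_\varepsilon\to0$ in $\mathcal C_\rho$ and $U\psi_\varepsilon\to0$ in $\mathcal C_\sigma$. By Lemma 1(a), the oscillation of $\nabla U\psi_\varepsilon$ on $B'$ tends to zero.

On the other hand, $U\psi_\varepsilon=(s\circ\hat P+\varepsilon)_+$ on $B'$, up to an affine function. The affine function $s\circ\hat P$ is negative on $B'$ and zero at $y$. For small $\varepsilon$, the oscillation therefore equals $|\nabla(s\circ\hat P)|>0$. This contradiction shows that $\lambda(y)>0$ and that $x=P(y)$ belongs to $D$.

For each $v$ pointing from $y$ into $B'$, every small closed ball centred at $x$ now governs some segment $(y,y+\delta v)$. By Lemma 5, $y\in G'$ and $\tau(y)=x$. The same reasoning for $U^{-1}$, on the open convex set $P(B')$, gives $x\in G$. So $y\in G_0'$, and Lemma 7 provides a pair $(P_1,\lambda_1)$ near $y$.

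On an open subset of $B'$ we have $P_1=\tau=P$, so the two matrices in (3.1) are proportional. Taking $\psi=q$ shows that they are equal. Hence $y\in Q$, a contradiction.

Therefore $Q=D'$, and (3.2) holds on $D'$ by connectedness. The same conclusion for $U^{-1}$ gives $G=D$, so that $G_0=D$ and $P$ is onto. ∎

### Proof of Theorem 2

Assume statement 2, and let $R(x)=cOx+x_0$. Then $O\circ T^\rho_\mu\circ R^{-1}$ is the gradient of a convex function, and it sends $\sigma$ to the image of $\mu$ under $O$. Statement 1 follows from (2.1).

Now assume statement 1. We regard $\mathcal O$ and $\mathcal O'$ as relatively open subsets of $\mathcal M_\rho$ and $\mathcal M_\sigma$. By polarization, $\Phi$ extends to an affine isometry $L$ between their closed affine hulls.

*Step 1: extension to all distributions.* For $T\in\mathcal O$, let $\mathcal T(T)$ be the closure of $\{T+t(S-T):S\in\mathcal O,\ t\ge0\}$. We claim that
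$$\mathcal M_\rho=\bigcap_{T\in\mathcal O}\mathcal T(T). \tag{A.6}$$
The inclusion from left to right holds because $\mathcal M_\rho$ is convex and $\mathcal O$ is relatively open.

Conversely, fix $x\in D$. By Lemma 1(b), $\mathcal O$ contains the gradient of a polyhedral function. Slightly raising an affine piece that is active at $x$ gives some $T\in\mathcal O$ that is constant on a ball $B$ around $x$. By Lemma 1(a), every element of $\mathcal T(T)$ is the gradient of a convex function on $B$.

An element of the intersection thus has local convex potentials, which agree up to constants on overlaps. Since $D$ is convex, they glue to a convex function on $D$. This proves (A.6).

Hence $L(\mathcal M_\rho)=\mathcal M_\sigma$. Taking recession cones shows that the linear part of $L$ also maps $\mathcal M_\rho$ onto $\mathcal M_\sigma$. So $L(0)$ lies in $\mathcal M_\sigma\cap(-\mathcal M_\sigma)=\mathbb R^p$. The linear part preserves this largest linear subspace and its orthogonal complement. In the decomposition (2.1), we obtain $L=g\oplus U$, where $g$ is an isometry of $\mathbb R^p$ and $U:\mathcal C_\rho\to\mathcal C_\sigma$ is an additive isometric bijection.

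*Step 2: the projective map is a similarity.* By Theorem 3, $U$ has the form (3.2). With $x=P(y)$,
$$\nabla(\lambda\cdot f\circ P)(y)=f(x)\,b+(M^\top-bx^\top)\nabla f(x).$$
Let $\tilde\rho$ be the image of $\sigma$ under $P$. It is absolutely continuous and charges every open subset of $D$. For a unit vector $\xi$ and $\chi\in C_c^\infty(D)$, take
$$f_n(x)=n^{-1}\chi(x)\sin(n\langle\xi,x\rangle).$$
Let $n\to\infty$ in the identity $\|f_n\|_\rho=\|Uf_n\|_\sigma$. By the Riemann–Lebesgue lemma, the means of the gradients tend to zero, and
$$\int\chi^2\,d\rho=\int\chi(x)^2\,\big|M^\top\xi-\langle x,\xi\rangle b\big|^2\,\tilde\rho(dx). \tag{A.7}$$
Since $\chi$ is arbitrary, the polynomial $x\mapsto|M^\top\xi-\langle x,\xi\rangle b|^2$ does not depend on $\xi$. Its quadratic part is $|b|^2\langle x,\xi\rangle^2$. As $p\ge2$, this forces $b=0$.

Then (A.7) reads $\rho=|M^\top\xi|^2\tilde\rho$. Both measures have mass one, so $O=M^\top$ is orthogonal and $\tilde\rho=\rho$. Thus $\sigma$ is the image of $\rho$ under $P^{-1}(x)=b_0Ox-Oz$, with $b_0>0$. Finally, $\nabla U\psi=O\,(\nabla\psi\circ P)$, which means that $\Phi=\Phi_{g,O}$ on $\mathcal O$. ∎
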